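\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}\newcommand{\Pb}{\mathbb{P}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}\newcommand{\s}{\bm{s}}
\newcommand{\g}{\bm{g}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\be}{\bm{e}}
\newcommand{\bb}{\bm{b}}\newcommand{\bc}{\bm{c}}\newcommand{\one}{\bm{1}}
\newcommand{\X}{\bm{X}}\newcommand{\Y}{\bm{Y}}\newcommand{\Z}{\bm{Z}}\newcommand{\G}{\bm{G}}\newcommand{\bS}{\bm{S}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\sB}{\mathsf{B}}\newcommand{\sC}{\mathsf{C}}\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}\newcommand{\sI}{\mathsf{I}}\newcommand{\sJ}{\mathsf{J}}\newcommand{\sK}{\mathsf{K}}
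\newcommand{\sN}{\mathsf{N}}\newcommand{\sP}{\mathsf{P}}\newcommand{\sQ}{\mathsf{Q}}\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}\newcommand{\sV}{\mathsf{V}}\newcommand{\sW}{\mathsf{W}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Fb}{\bar F}\newcommand{\T}{\intercal}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\spr}{spr}

\title{\bf Saddle Attraction and Second-Order Consistency of Adaptive Sampling Trust-Region Methods with Diagonal Hessian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRO-DF with coordinate direct search fits a diagonal Hessian model to $2d+1$ points placed along the coordinate directions, and it drives the gradient to zero almost surely. We ask which stationary points it can reach. We prove that, for every choice of its parameters, there is an open set of nondegenerate saddle points that attract it. Under Gaussian noise, it converges to such a saddle with positive probability from every initial point. Ten variables suffice for the standard parameters. We then prove that rotating the same design set at random, even rarely, removes all such traps. Under Gaussian noise and from almost every initial point, every limit point is then second-order stationary almost surely. This guarantee covers degenerate and non-isolated saddles. It needs no extra design points and no change to the first-order sampling rule.
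\end{abstract}

\section{Introduction}
We study the stochastic derivative-free problem
\begin{equation}
\min_{\x\in\R^d} f(\x):=\Ex[F(\x,\xi)],
\end{equation}
where $f$ is smooth, nonconvex and bounded below, and a simulation returns only realizations of $F(\x,\xi)$. We write $\Fb(\x,n)$ and $\hat\sigma^2(\x,n)$ for the sample mean and sample variance of $n$ replications at $\x$. A point with $\nabla f(\x)=\bm 0$ is \emph{second-order stationary} if $\nabla^2f(\x)$ is positive semidefinite, and a \emph{strict saddle} otherwise.

ASTRO-DF \citep{shp} is a trust-region method for this problem that adapts the sample size to the radius $\Delta_k$. \citet{hs} made it much cheaper by fixing the design set to the incumbent $\X_k$ and the $2d$ points $\X_k\pm\Delta_k\be^i$. These points determine a quadratic model with a diagonal Hessian, and they also serve as direct search candidates. The resulting algorithm keeps almost sure first-order convergence and $\cO(\epsilon^{-2})$ iteration complexity.

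First-order theory cannot tell whether fixing the geometry changes \emph{where} the algorithm converges. A saddle whose Hessian has a positive diagonal looks like a minimizer to the model. One might still expect escape, for two reasons. Gradient descent uses no curvature at all and avoids strict saddles, also with any fixed positive definite preconditioner. In addition, simulation noise perturbs every model step. We show that this expectation is wrong, and that it becomes right once the design set is allowed to turn.

\paragraph{List of Contributions} Both results concern the algorithm with the subproblem solved exactly.
\begin{enumerate}
\item \emph{The coordinate design has attracting saddles} (Theorem~\ref{thm:trap}). For all parameter values and all large enough $d$, we construct an open set of nonsingular indefinite matrices. Any stationary point with such a Hessian attracts an open set of initial points, with a probability that approaches one as the minimum sample size grows. Under Gaussian noise it attracts every initial point with positive probability. The cause is the oscillation of the radius, which locks into a cycle of one boundary step and two interior steps. Each of the three steps expands some direction near the saddle, but their composition contracts.
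\item \emph{A rotated design is second-order consistent} (Theorem~\ref{thm:second}). Suppose the axes are drawn at each iteration from any distribution with full support on the orthogonal group. Then $\liminf_k\lambda_{\min}(\nabla^2f(\X_k))\ge0$ almost surely, unless the run stops exactly on a saddle. If the noise has a density, that exception has probability zero from almost every initial point. The algorithm still evaluates $2d+2$ points per iteration, with sample sizes of order $\Delta_k^{-4}$ up to a slowly growing factor. The standard second-order theory uses order $d^2$ points and order $\Delta_k^{-6}$ samples, and gives convergence along a subsequence. Unlike that theory, we obtain no rate for the curvature.
\end{enumerate}

Section~\ref{sec:prelim} reviews related work and fixes notation. Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:analysis} proves the two results, and Section~\ref{sec:conclusion} lists open questions.

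\section{Preliminaries}\label{sec:prelim}
\subsection{Literature Review}
We group earlier work by what it uses to deal with saddles.

\paragraph{bounded model Hessians:} The analyses of ASTRO-DF by \citet{shp}, \citet{hs} and \citet{scd} are first-order. The last of these already places diagonal Hessian models on Haar-distributed axes, in order to work in subspaces. The rotation is therefore not new, but its second-order effect appears to be. It is known that a wrong model Hessian can lead a trust-region method to a saddle \citep[Section 4.6]{rb1}. In the closest example we know, \citet{rb2} design the model Hessian from the displacement to the target saddle. We have no such freedom, because our model Hessian is the estimated diagonal of the true one.

\paragraph{accurate model Hessians:} \citet{bsv} and \citet{bcms} obtain second-order convergence along a subsequence from probabilistically fully quadratic models. The latter also prove an $\cO(\epsilon^{-3})$ expected iteration bound. They need estimates with error $\cO(\Delta_k^3)$, which under independent noise takes order $\Delta_k^{-6}$ samples. \citet{cr} use quadratic interpolation in random subspaces.

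\paragraph{dense poll directions:} \citet{aa} read curvature off the failed polls of a direct search. \citet{dw} extend their analysis to noisy values and Haar-distributed directions. This route does not give Theorem~\ref{thm:second}. With the sufficient reduction $\theta\Delta_k^2$ used here, a failed poll shows at best that the curvature is not much below $-2\theta$.

\paragraph{instability and perturbation:} Strict saddles are avoided by stochastic approximation with nondegenerate noise \citep{pem}, and by many first-order methods from almost every initial point \citep{lee,mb}. Related guarantees hold for finite-difference methods \citep{fvp,rtl} and for a perturbed trust-region method that uses the true Hessian \citep{djsb}. For nonsmooth objectives, \citet{li} and \citet{lh} make stochastic subgradient methods converge to nonminimizers by keeping the rescaled iterates near a periodic orbit. Our construction also uses a rescaled periodic orbit, but the objective is smooth and the noise may be Gaussian. Stabilization by periodic forcing is itself a classical idea, familiar from Kapitza's pendulum.

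\subsection{Notation}
Vectors are bold and matrices are sans serif. The norm $\|\cdot\|$ is Euclidean or spectral, $\one$ is the vector of ones, and $a\land b=\min\{a,b\}$. For a matrix $\sA$, we write $\spr(\sA)$ for its spectral radius, $\sA^\dagger$ for its pseudoinverse and $\diag(\sA)$ for its diagonal part. The $\sigma$-algebra $\cF_k$ holds everything generated before iteration $k$, including $\X_k$ and $\Delta_k$.

\subsection{Definitions}
\begin{definition}[diagonal Hessian model in a frame]\label{def:model}
A frame is an orthogonal matrix $\sU$ with columns $\bu^1,\dots,\bu^d$. Given estimates $\Fb^0$ at $\x$ and $\Fb^{\pm i}$ at $\x\pm\Delta\bu^i$, the model is $M(\x+\s)=\Fb^0+\G^\T\s+\frac12\s^\T\sH\s$, where
\[
\G=\sum_{i=1}^d\frac{\Fb^{+i}-\Fb^{-i}}{2\Delta}\,\bu^i,\qquad
\sH=\sum_{i=1}^d\frac{\Fb^{+i}+\Fb^{-i}-2\Fb^0}{\Delta^2}\,\bu^i(\bu^i)^\T .
\]
For exact values of a quadratic with Hessian $\sA$, the vector $\G$ is the true gradient and $\sH$ equals $\sD_\sU(\sA):=\sU\diag(\sU^\T\sA\sU)\sU^\T$.
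\end{definition}

\begin{definition}[damped Jacobi matrices]\label{def:jacobi}
For a symmetric $\sA$ with positive diagonal and $\nu\ge0$, let
\[
\sJ_\sA(\nu)=\sI-(\diag(\sA)+\nu\sI)^{-1}\sA,\qquad \sT_\sA(\nu)=\sJ_\sA(0)^2\,\sJ_\sA(\nu).
\]
For $\nu>0$ we have $\sT_{\nu\sA}(\nu)=\sT_\sA(1)$.
\end{definition}

\section{ASTRO-DF with a Fixed or Rotated Design Set}\label{sec:alg}
Algorithm~\ref{alg} is Algorithm~1 of \citet{hs}, written for a general frame. Ties may be broken by any measurable rule. An iteration is \emph{successful} if it takes a direct search step or a model step.

\begin{algorithm}[ht]
\caption{ASTRO-DF with direct search in frames $\sU_k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X_0=\x_0$, $0<\Delta_0\le\Delta_{\max}$, $\eta\in(0,1)$, $\mu,\theta,\kappa>0$, $\gamma_1>1>\gamma_2>0$, integers $\lambda_k\ge2$.
\FOR{$k=0,1,2,\dots$}
\STATE \textit{Model:} Choose $\sU_k$ and build $M_k$ at $(\X_k,\Delta_k)$ by Definition~\ref{def:model}. The estimate at a point $\x$ is $\Fb(\x,N)$, with
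\begin{equation}\label{eq:rule}
N=\min\{n\ge\lambda_k:\ \hat\sigma(\x,n)/\sqrt n\le\kappa\Delta_k^2/\sqrt{\lambda_k}\}.
\end{equation}
\STATE \textit{Subproblem:} Let $\bS_k$ minimize $M_k(\X_k+\s)$ over $\|\s\|\le\Delta_k$. Set $\widetilde\X_{k+1}=\X_k+\bS_k$ and $R_k=M_k(\X_k)-M_k(\widetilde\X_{k+1})$.
\STATE \textit{Evaluation:} Estimate $f(\widetilde\X_{k+1})$ using \eqref{eq:rule}. Let $\hat\X_{k+1}$ be the point $\X_k\pm\Delta_k\bu_k^i$ with the lowest estimate. Let $\widetilde R_k$ and $\hat R_k$ be the estimated reductions from $\X_k$ to $\widetilde\X_{k+1}$ and to $\hat\X_{k+1}$.
\STATE \textit{Update:} Set $(\X_{k+1},\Delta_{k+1})$ to
\[
\begin{cases}
(\hat\X_{k+1},\gamma_1\Delta_k\land\Delta_{\max})&\text{if }\hat R_k>\max\{\widetilde R_k,\theta\Delta_k^2\}\quad\text{(direct search step)},\\
(\widetilde\X_{k+1},\gamma_1\Delta_k\land\Delta_{\max})&\text{else if }\widetilde R_k\ge\eta R_k\text{ and }\mu\|\G_k\|\ge\Delta_k\quad\text{(model step)},\\
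(\X_k,\gamma_2\Delta_k)&\text{otherwise}.
\end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Fixed design} Here $\sU_k=\sI$ for all $k$. This is the method of Ha and Shashaani.

\paragraph{Rotated design} Here $\sU_k$ is independent of $\cF_k$ and is drawn from one distribution that gives positive mass to every nonempty open subset of the orthogonal group. Haar measure qualifies. So does drawing a Haar frame with probability $1/d$ and using $\sI$ otherwise, which has expected linear algebra cost $\cO(d^2)$ per iteration.

\section{Attraction and Consistency Analysis}\label{sec:analysis}
The following assumptions hold throughout.

\begin{assumption}[function]\label{as:f}
The function $f$ is twice continuously differentiable and bounded below. Its Hessian has norm at most $\kappa_{Lg}$ and is Lipschitz continuous with constant $\kappa_L>0$.
\end{assumption}

\begin{assumption}[stochastic noise]\label{as:noise}
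Each estimate uses fresh replications. Given everything generated before it, the errors at its point $\x$ are iid copies of $E(\x)=F(\x,\xi)-f(\x)$. The variance $\sigma^2(\x)$ of $E(\x)$ is finite, and there is $b>0$ with $\Ex|E(\x)|^j\le\frac{j!}2b^{j-2}\sigma^j(\x)$ for all $\x$ and all integers $j\ge2$.
\end{assumption}

\begin{assumption}[sample size]\label{as:lambda}
$\lambda_k/\log k\to\infty$.
\end{assumption}

Assumption~\ref{as:noise} allows exact values, and Gaussian noise with any variance function. Assumption~\ref{as:lambda} covers the growth $(\log k)^{1+\epsilon_\lambda}$ used by \citet{hs}.

\subsection{Useful Existing Results}
Let $\cE_k$ be the largest absolute error among the $2d+2$ estimates of iteration $k$, divided by $\Delta_k^2$. Bounds like the next one are standard for ASTRO-DF \citep{hs,scd}. Appendix~\ref{app:acc} proves the form we need.

\begin{lemma}\label{lem:acc}
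For each $\delta>0$ there is $c=c(\delta,\kappa,b)>0$ with $\Pb\{\cE_k>\delta\mid\cF_k\}\le10(d+1)e^{-c\lambda_k}$. Hence $\cE_k\to0$ almost surely.
\end{lemma}

\begin{lemma}[\citealp{ms}; \citealp{cgt}]\label{lem:kkt}
A vector $\s$ with $\|\s\|\le\Delta$ minimizes $\g^\T\s+\frac12\s^\T\sH\s$ over that ball if and only if there is a multiplier $\nu\ge0$ with
\[
(\sH+\nu\sI)\s=-\g,\qquad\sH+\nu\sI\succeq0,\qquad\nu(\Delta-\|\s\|)=0.
\]
If $\|\sH\|\le\kappa_\sH$, the minimum is at most $-\frac12\|\g\|(\Delta\land\|\g\|/\kappa_\sH)$.
\end{lemma}

\begin{lemma}[L\'evy; {\citealp[Section 4.3]{dur}}]\label{lem:levy}
Let $\mathcal B_k\in\cF_{k+1}$. Up to a null set, $\mathcal B_k$ occurs infinitely often exactly when $\sum_k\Pb\{\mathcal B_k\mid\cF_k\}=\infty$.
\end{lemma}

\subsection{Model Quality}
We measure everything in units of the radius. Put
\[
\g_k=\nabla f(\X_k),\quad\sA_k=\nabla^2f(\X_k),\quad\Y_k=\g_k/\Delta_k,\quad\Z_k=(\X_{k+1}-\X_k)/\Delta_k,
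\]
and $\delta_k=\cE_k+\kappa_L\Delta_k/6$. By Taylor's theorem, the estimate $\Fb$ at any evaluated point $\X_k+\Delta_k\z$ satisfies
\begin{equation}\label{eq:values}
\left|\Delta_k^{-2}\big(\Fb-f(\X_k)\big)-\Y_k^\T\z-\tfrac12\z^\T\sA_k\z\right|\le\delta_k.
\end{equation}
Substituting this in Definition~\ref{def:model} gives
\begin{equation}\label{eq:quality}
\|\G_k/\Delta_k-\Y_k\|\le\sqrt d\,\delta_k,\qquad\|\sH_k-\sD_{\sU_k}(\sA_k)\|\le4\delta_k.
\end{equation}
The next lemma is the first-order theory for arbitrary frames. Its summability argument follows \citet{hs}.

\begin{lemma}\label{lem:first}
On any sample path with $\cE_k\to0$, we have $\sum_k\Delta_k^2<\infty$, and there are path-dependent constants $\bar Y,\theta'>0$ such that $\|\Y_k\|\le\bar Y$ for all $k$ and
\begin{equation}\label{eq:decrease}
f(\X_k)-f(\X_{k+1})\ge\theta'\Delta_k^2/2\quad\text{for all large successful }k.
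\end{equation}
In particular $\sum_k\|\g_k\|^2<\infty$.
\end{lemma}
\begin{proof}
The sequence $\delta_k$ is bounded, so \eqref{eq:quality} gives a bound $\|\sH_k\|\le\kappa_\sH$. By the update rule and Lemma~\ref{lem:kkt}, a successful iteration has estimated reduction at least $\theta'\Delta_k^2$, where $\theta'=\theta\land\frac\eta{2\mu}(1\land\frac1{\mu\kappa_\sH})$. This gives \eqref{eq:decrease} once $\cE_k\le\theta'/4$. Since $f$ is bounded below, $\Delta_k^2$ is summable over successful $k$. The unsuccessful iterations directly after a successful $k$ add at most $\gamma_1^2\Delta_k^2/(1-\gamma_2^2)$, and those before the first success add at most $\Delta_0^2/(1-\gamma_2^2)$. So $\sum_k\Delta_k^2<\infty$, and the cap $\Delta_{\max}$ is eventually inactive.

A step of length $\Delta_k$ along $-\G_k$ shows that $R_k\ge\|\G_k\|\Delta_k-\kappa_\sH\Delta_k^2/2$. With \eqref{eq:values} and \eqref{eq:quality}, there is a constant $C$ such that
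\[
\|\G_k\|\ge(\|\Y_k\|-C)\Delta_k,\qquad R_k\ge(\|\Y_k\|-C)\Delta_k^2,\qquad|\widetilde R_k-R_k|\le C\Delta_k^2.
\]
Hence iteration $k$ is successful whenever $\|\Y_k\|$ exceeds some constant $C'$. For large $k$ it follows that $\|\Y_{k+1}\|\le\max\{C'/\gamma_2,(\|\Y_k\|+\kappa_{Lg})/\gamma_1\}$. Since $\gamma_1>1$, the sequence $\Y_k$ is bounded.
\end{proof}

\subsection{Attraction under the Fixed Design}\label{sec:trap}
In this subsection $\sU_k=\sI$. Fix a positive integer $n$, not divisible by $3$, such that
\begin{equation}\label{eq:rho}
\rho:=\gamma_1^3\gamma_2^n<(1-\eta)^3,\qquad\text{and put}\qquad d_0:=7+\lfloor\rho^{-1/2}\rfloor .
\end{equation}
The experiments of \citet{hs} use $\eta=0.5$, expansion factor $1.5$ and shrinkage factor $0.75$. For these values $n=13$ gives $\rho=3^{16}/2^{29}\approx0.080$ and $d_0=10$.

Let $\sA$ be symmetric with positive diagonal. Consider the run on exact values of $\frac12\x^\T\sA\x$ from $\X_0=\y$, with $\Delta_0=1$ and no cap on the radius. By Lemma~\ref{lem:kkt}, a model step with multiplier $\nu$ maps $\x$ to $\sJ_\sA(\nu)\x$. We call $\y$ \emph{regular} if the first $n+3$ iterations have the following properties.
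\begin{enumerate}
\item[(R1)] All of them have $\hat R_k<\theta\Delta_k^2$. Exactly $n$ have $\mu\|\G_k\|<\Delta_k$. The other three, which include iteration $0$, have $\mu\|\G_k\|>\Delta_k$ and $\widetilde R_k>\eta R_k$.
\item[(R2)] The second and third successful iterations have $\|\bS_k\|<\Delta_k$.
\item[(R3)] Iteration $0$ has a multiplier $\nu(\y)>0$, that is, $\|\diag(\sA)^{-1}\sA\y\|>1$.
\end{enumerate}
The model is strictly convex, so its minimizer over the ball depends continuously on its coefficients. Hence the regular points form an open set. For regular $\y$ we have $\Delta_{n+3}=\rho$, and we define the return map
\[
\Gamma(\y):=-\X_{n+3}/\Delta_{n+3}=-\rho^{-1}\sT_\sA(\nu(\y))\,\y .
\]
Write $\sK=\diag(\sA)+\nu(\y)\sI$ and $\s=\bS_0$. The equations $\sK\s=-\sA\y$ and $\|\s\|=1$ define $\s$ and $\nu$ as smooth functions of $\y$, because $\s^\T\sK^{-1}\s>0$. Differentiating them gives
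\begin{equation}\label{eq:jac}
\Gamma'(\y)=-\frac1\rho\,\sJ_\sA(0)^2\left[\sJ_\sA(\nu(\y))+\frac{\sK^{-1}\s\,\s^\T\sK^{-1}\sA}{\s^\T\sK^{-1}\s}\right].
\end{equation}
An \emph{attracting cycle} of $\sA$ is a regular $\y$ with $\Gamma(\y)=\y$ and $\spr\Gamma'(\y)<1$.

We build an indefinite matrix with an attracting cycle from two blocks. A convex block forces the multipliers to repeat the pattern $\nu,0,0$. An indefinite block is contracted by that pattern.

\begin{lemma}[convex block]\label{lem:convex}
Some positive definite $4\times4$ matrix $\sC$ has an attracting cycle.
\end{lemma}
\begin{proof}
For $p\in(0,1)$, let $\sW$ be the symmetric matrix with zero diagonal, $W_{1j}=p$ for $j\ge2$, and $W_{ij}=(1-p)/2$ for distinct $i,j\ge2$. Let $\sD$ be diagonal with entries $3p,1,1,1$, and put $\sP=\sD^{-1}\sW$. Then $\sP\one=\one$, and the other eigenvalues of $\sP$ are $-p$ and, twice, $-(1-p)/2$. For $a\in(0,1)$ define
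\[
\sC_a=\omega(\sD+a\sW),\qquad\omega=\frac{2\gamma_2^{-5/6}}{\mu\|\sD\one\|}.
\]
This matrix is positive definite, and $\sJ_{\sC_a}(0)=-a\sP$. Let $a_0=\rho^{1/3}<1-\eta$.

\emph{Step 1: a borderline cycle.} Take $a=a_0$ and $\y=\one/(2+2a_0)$. If the incumbent $\x$ is a nonzero multiple of $\one$, the unconstrained model step is $\s=-(1+a_0)\x$. Define $e$ by $\|\s\|=\gamma_2^e\Delta$. When $e\ge0$, this step solves the subproblem. From $\G=-\omega\sD\s$ and $|s_i|=\|\s\|/2$ we then get
\[
\frac{\mu\|\G\|}\Delta=\gamma_2^{e-5/6},\qquad
\widetilde R=(1-a_0)R>\eta R,\qquad
\hat R=\max_i\omega D_{ii}\Delta\Big(|s_i|-\frac\Delta2\Big)\le0 .
\]
If $e>5/6$, the iteration fails and $e$ becomes $e-1$. If $0\le e<5/6$, it succeeds and $\x$ becomes $-a_0\x$. In that case $e$ becomes $e+n/3$, because $a_0/\gamma_1=\gamma_2^{n/3}$.

The run starts at $e=0$, so $e$ remains a nonnegative multiple of $1/3$. As $3\nmid n$, the next two successes occur at $e=1/3$ and $e=2/3$ in some order. After three successes and $n$ failures, $e$ is again $0$. Thus (R1) and (R2) hold, while the first step reaches the boundary with multiplier zero.

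\emph{Step 2: a positive multiplier.} The matrix $\sT_{\sC_a}(\nu)$ is smooth in $(a,\nu)$ near $(a_0,0)$. At $\nu=0$ it has the simple eigenvalue $-a^3$, whose derivative in $a$ is nonzero. By the implicit function theorem, for small $\nu>0$ there are $a_\nu$ and $\y_\nu$ with
\[
\sT_{\sC_{a_\nu}}(\nu)\,\y_\nu=-\rho\,\y_\nu,\qquad\|(\omega\sD+\nu\sI)^{-1}\sC_{a_\nu}\y_\nu\|=1,
\]
and $(a_\nu,\y_\nu)\to(a_0,\one/(2+2a_0))$ as $\nu\downarrow0$. The second equation and Lemma~\ref{lem:kkt} show that the first step from $\y_\nu$ has multiplier $\nu$. The strict inequalities in (R1) and (R2) persist for small $\nu$. So $\y_\nu$ is a regular fixed point of $\Gamma$.

\emph{Step 3: stability.} As $\nu\downarrow0$, the Jacobian \eqref{eq:jac} at $\y_\nu$ tends to
\[
\sQ=\sP^3-a_0^{-1}\sP^2\,\Pi\,(\sI+a_0\sP),\qquad\Pi=\frac{\sD^{-1}\one\one^\T}{\one^\T\sD^{-1}\one}.
\]
On the plane $\{x_1=0,\ x_2+x_3+x_4=0\}$, the matrix $\sQ$ is multiplication by $-(1-p)^3/8$. The complementary plane $\{x_2=x_3=x_4\}$ is also invariant. In its coordinates $(x_1,x_2)$,
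\[
\sP=\begin{bmatrix}0&1\\p&1-p\end{bmatrix},\qquad
\Pi=\frac1{1+9p}\begin{bmatrix}1&3\\3p&9p\end{bmatrix}.
\]
With $\chi=16p/((1+p)(1+9p))$, these matrices satisfy $\tr(\sP^j\Pi)=\chi+(1-\chi)(-p)^j$. One checks this for $j=0,1$, and the Cayley--Hamilton theorem gives the rest. On this plane $\det\sP^2=p^2$, so as $p\downarrow0$,
\[
\tr\sQ=1-16(1+a_0^{-1})p+\cO(p^2),\qquad\det\sQ=\cO(p^2).
\]
For small $p$ we thus have $|\det\sQ|<1$ and $|\tr\sQ|<1+\det\sQ$, which places both eigenvalues in the open unit disk. Fix such a $p$, then a small enough $\nu>0$, and take $\sC=\sC_{a_\nu}$.
\end{proof}

If $\sB$ is indefinite with positive diagonal, every $\sJ_\sB(\nu)$ has an eigenvalue above $1$, by Sylvester's law of inertia. A product of three such matrices can nevertheless have an arbitrarily small spectral radius.

\begin{lemma}[indefinite block]\label{lem:indef}
Let $h>0$, and let $\ell\ge2$ and $r\ge1$ be integers with $\zeta:=(1+3h)/(\ell-1)<1$. There is a nonsingular indefinite symmetric matrix $\sB$ of order $\ell+r$, with positive diagonal, such that
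\[
\spr\sT_\sB(1)\le\zeta^2\qquad\text{and}\qquad\lambda_{\min}(\sB)\le1+r/h-r .
\]
\end{lemma}
\begin{proof}
Put $\tau=1+3h$. For $t>\tau$, to be chosen below, put $w=1-\tau/t$. Split the coordinates into a first group of size $\ell$ and a second of size $r$. Let $\sB=\sD-\sN$, where $\sD$ is diagonal with entries $1/t$ on the first group and $r/h$ on the second. The matrix $\sN$ has zero diagonal. Its other entries are $-\zeta/t$ within the first group, $1$ within the second, and $\sqrt{w/\ell}$ between the groups. Then $\sJ_\sB(\nu)=(\sD+\nu\sI)^{-1}(\sN+\nu\sI)$. The space splits into three orthogonal subspaces, each invariant under $\sD$ and $\sN$.

On zero-sum vectors supported in the first group, $\sN=\zeta/t$. There $\sB=(1-\zeta)/t>0$ and $\sT_\sB(1)=\zeta^2(t+\zeta)/(t+1)\in(0,\zeta^2)$. On zero-sum vectors supported in the second group, $\sN=-1$. There $\sB=1+r/h>0$ and $\sT_\sB(1)=0$.

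The third subspace is the plane spanned by the normalized indicators of the two groups. In that basis $\sN=\bc\bc^\T-\sI$, with $\bc=(\sqrt w,\sqrt r)^\T$. Put $\bb=(\sD+\sI)^{-1}\bc$ and
\[
\psi=\bc^\T\bb,\qquad\phi_1=\bc^\T\sD^{-1}\bc=t-\tau+h,\qquad\phi_2=\bc^\T\sD^{-2}\bc=t(t-\tau)+h^2/r .
\]
With $\sJ=\sJ_\sB(0)$, we have $\sT_\sB(1)=\sJ^2\bb\bc^\T$ on this plane. The identity $\sD^{-1}\bb=\sD^{-1}\bc-\bb$ gives $\sJ\bb=\bb+(\psi-1)\sD^{-1}\bc$. Also $\bc^\T\sJ\sD^{-1}\bc=\phi_1^2-\phi_2$. Hence the trace of $\sJ^2\bb\bc^\T$ is
\[
\bc^\T\sJ^2\bb=\psi+(\psi-1)(\phi_1+\phi_1^2-\phi_2)=1-(\psi-1)(\phi_2-\phi_1^2-\phi_1-1).
\]
The two factors in the last product are
\[
\psi-1=\frac{rh}{r+h}-\frac{1+\tau}{1+t},\qquad
\phi_2-\phi_1^2-\phi_1-1=h(t-\tau)-\Big(1+h+h^2-\frac{h^2}r\Big).
\]
Both increase with $t$. The first has a positive limit. The second is negative at $t=\tau$ and tends to infinity. At the least $t$ where both are nonnegative, their product is zero. So there is a larger $t$ at which both are positive and their product is $1$.

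For this $t$, the matrix $\sJ^2\bb\bc^\T$ has rank at most one and trace zero, so it is nilpotent. On the plane, $\sB=\sD+\sI-\bc\bc^\T$ has determinant $(1-\psi)\det(\sD+\sI)<0$, and its second diagonal entry is $1+r/h-r$. This proves all the claims.
\end{proof}

\begin{theorem}[attracting saddles]\label{thm:trap}
Fix any $\eta,\mu,\theta,\gamma_1,\gamma_2$, and let $d\ge d_0$, with $d_0$ as in \eqref{eq:rho}. There are a nonempty open set $\mathcal A$ of nonsingular indefinite symmetric $d\times d$ matrices and a nonempty open set $\cU\subset\R^d$ with the following property. Let Assumptions~\ref{as:f}--\ref{as:lambda} hold, let $\nabla f(\x^*)=\bm0$ and $\nabla^2f(\x^*)\in\mathcal A$, and run Algorithm~\ref{alg} with the fixed design.
\begin{enumerate}
\item[(i)] There are $\bar\Delta,c>0$, independent of $\{\lambda_k\}$, such that if $\Delta_0\le\bar\Delta$ and $\x_0\in\x^*+\Delta_0\,\cU$, then
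\[
\Pb\{\X_k\to\x^*\}\ge1-10(d+1)\sum_{k\ge0}e^{-c\lambda_k}.
\]
With exact function values, every such run converges to $\x^*$.
\item[(ii)] If every $E(\x)$ has support $\R$, then $\Pb\{\X_k\to\x^*\}>0$ for every $\x_0$ and every $\Delta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{An indefinite matrix with an attracting cycle.} Take $\sC$ from Lemma~\ref{lem:convex}, and let $\nu$ be the multiplier of its cycle. Take $\sB$ from Lemma~\ref{lem:indef} with $r=1$, $\ell=\lfloor\rho^{-1/2}\rfloor+2$, and $h$ so small that $\zeta^2<\rho$. Let $\sA$ be block diagonal with blocks $\sC$, $\nu\sB$ and the identity of order $d-d_0$. Let $\y^*$ be the cycle of $\sC$, padded with zeros.

Along the run from $\y^*$, the gradient and the model step vanish outside the first block. Polling any other coordinate increases $q(\x):=\frac12\x^\T\sA\x$. So $\y^*$ is a regular fixed point for $\sA$. The rank-one term in \eqref{eq:jac} is confined to the first block. The other two blocks of $\Gamma'(\y^*)$ are therefore $-\rho^{-1}\sT_\sB(1)$ and $0$, and $\spr\Gamma'(\y^*)<1$.

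Choose a norm in which $\Gamma'(\y^*)$ has operator norm below $1$, and let $\cU$ be a small open ball around $\y^*$ in that norm. Then $\overline\cU$ consists of regular points, and $\Gamma(\overline\cU)$ is a compact subset of $\cU$.

\emph{Robustness.} Add an arbitrary error to each of the $(2d+2)(n+3)$ values of $q$ used in one cycle. If the pattern of acceptances and rejections is held fixed, all iterates and all quantities in (R1) are continuous functions of the starting point and the errors, near $\overline\cU\times\{\bm0\}$. By compactness there is $\delta>0$ such that errors of size at most $\delta$ preserve (R1) and leave the end point in $-\rho\,\cU$. Since (R1) is preserved, the algorithm does follow the fixed pattern.

The tests of Algorithm~\ref{alg} are unchanged by the reflection $\x\mapsto-\x$. They are also unchanged when lengths are scaled by $\Delta$ and values by $\Delta^2$. So suppose that $\X_k-\x^*\in\pm\Delta_k\cU$, that $\gamma_1^3\Delta_k\le\Delta_{\max}$, and that every estimate in iterations $k,\dots,k+n+2$ is within $\delta\Delta_k^2$ of $f(\x^*)+q(\cdot-\x^*)$. Then
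\begin{equation}\label{eq:cycle}
\Delta_{k+n+3}=\rho\Delta_k,\qquad\X_{k+n+3}-\x^*\in\mp\Delta_{k+n+3}\,\cU .
\end{equation}

\emph{Proof of (i).} Suppose $\X_k-\x^*\in\pm\Delta_k\cU$. Whatever their outcomes, the next $n+3$ iterations have radii at most $\gamma_1^{n+3}\Delta_k$. They evaluate only points within $K\Delta_k$ of $\x^*$, where $K=\sup_{\cU}\|\y\|+(n+3)\gamma_1^{n+3}$.

Let $\mathcal A$ be the set of nonsingular indefinite symmetric matrices at distance less than $\delta/K^2$ from $\sA$. Choose $\bar\Delta\le\Delta_{\max}/\gamma_1^3$ so that $\|\nabla^2f-\sA\|\le\delta/K^2$ within distance $K\bar\Delta$ of $\x^*$. If $\Delta_k\le\bar\Delta$, then $f$ differs from $f(\x^*)+q(\cdot-\x^*)$ by at most $\delta\Delta_k^2/2$ at all the evaluated points. On the event that $\cE_j\le\delta/(2\gamma_1^{2n+6})$ for all $j$, the estimation errors are also at most $\delta\Delta_k^2/2$. On this event \eqref{eq:cycle} applies to every cycle by induction, so $\X_k\to\x^*$ geometrically. Lemma~\ref{lem:acc} and a union bound give (i).

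\emph{Proof of (ii).} Given the past, each estimate falls in any prescribed open interval with positive probability. Indeed, if the first $\lambda_k$ replications fall in a short enough subinterval, rule \eqref{eq:rule} stops at once. Hence, from any state, each of the following has positive probability.
\begin{itemize}
\item The iteration is unsuccessful. It suffices that $(\G_k,\sH_k)$ is close to $(\bm0,\sI)$.
\item A model step is taken within any given distance of a given $\s$ with $0<\|\s\|<\Delta_k$. It suffices that $(\G_k,\sH_k)$ is close to $(-t\s,t\sI)$ with $\mu t\|\s\|>\Delta_k$, and that the last estimate is so low that $\widetilde R_k>\max\{\hat R_k,\eta R_k\}$.
\end{itemize}
Choose $j$ with $\Delta':=\gamma_2^j\Delta_{\max}\le\bar\Delta$. For every large $k_0$, with positive probability, $k_0$ model steps raise the radius to $\Delta_{\max}$ and end in $\x^*+\Delta'\cU$, and $j$ unsuccessful iterations follow. Take $k_0$ so large that $10(d+1)\sum_{k\ge k_0}e^{-c\lambda_k}<1$, and apply the argument for (i) from iteration $k_0+j$.
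\end{proof}

\begin{remark}
One objective covered by the theorem is $\frac12\x^\T\sA\x+\|\sA\|\|\x\|^4/(1+\|\x\|^2)$. Multiplying $\{\lambda_k\}$ by a large constant brings the bound in (i) as close to one as desired. The set $\mathcal A$ depends on the parameters, and the scale of the convex block is tied to $1/\mu$. The negative curvature, however, need not be small. Taking $h=2$ and $\ell>1+7\rho^{-1/2}$ in Lemma~\ref{lem:indef} gives $\lambda_{\min}(\sA)\le\nu(1-r/2)$, which tends to $-\infty$ as $r$, and with it $d$, grows.
\end{remark}

\begin{remark}\label{rem:small}
The quantities in the robustness argument are also continuous in the frames. So (i) remains true, with a smaller $\delta$, if all $\sU_k$ lie in a small neighborhood of $\sI$. Small random rotations therefore do not remove the trap.
\end{remark}

\subsection{Second-Order Convergence under the Rotated Design}
A rotated model is still not a consistent estimate of the Hessian, and the algorithm never tests for negative curvature. We argue instead through the set $\cL$ of limit points of the sequence $(\sA_k,\Y_k)$, which is bounded by Lemma~\ref{lem:first}. The first lemma excludes a cone of gradients from $\cL$. It holds for arbitrary frames and uses an indefinite quadratic form, in the manner of Chetaev's instability theorem.

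\begin{lemma}\label{lem:cone}
Fix a sample path with $\cE_k\to0$ and a symmetric $\sA$ with a negative eigenvalue. Let $\sP_-$ be the orthogonal projector onto the span of its eigenvectors with negative eigenvalues. There is $\varepsilon>0$ such that no $(\sA,\y)\in\cL$ satisfies $\|\y-\sP_-\y\|<\varepsilon\|\sP_-\y\|$.
\end{lemma}
\begin{proof}
Let $\sP_0$ be the orthogonal projector onto the kernel of $\sA$, and define
\[
\Psi(\g)=-\tfrac12\g^\T\sA^\dagger\g-\tfrac K2\|\sP_0\g\|^2,\qquad K=64\|\sA^\dagger\|\bar Y^2/\theta'^2 .
\]
For small $\varepsilon$, the inequality in the statement implies $\Psi(\y)>0$. So it is enough to exclude $(\sA,\y)\in\cL$ with $\Psi(\y)>0$.

Consider a successful iteration that satisfies \eqref{eq:decrease} and has $\Psi(\g_k)>0$. Suppose that $\|\nabla^2f-\sA\|\le\delta\le1$ on its trust region. From $\Psi(\g_k)>0$ we get $K\|\sP_0\g_k\|^2\le\|\sA^\dagger\|\bar Y^2\Delta_k^2$, that is, $\|\sP_0\g_k\|\le\theta'\Delta_k/8$. With $\s=\X_{k+1}-\X_k$, Taylor's theorem and \eqref{eq:decrease} give
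\[
\Psi(\g_k+\sA\s)-\Psi(\g_k)=-\Big(\g_k^\T\s+\frac12\s^\T\sA\s\Big)+(\sP_0\g_k)^\T\s\ge\Big(\frac{\theta'}2-\frac\delta2-\frac{\theta'}8\Big)\Delta_k^2 .
\]
Now $\|\g_{k+1}-\g_k-\sA\s\|\le\delta\Delta_k$, and $\g_k$ and $\g_{k+1}$ have norm at most $(\bar Y+\kappa_{Lg})\Delta_k$. Replacing $\g_k+\sA\s$ by $\g_{k+1}$ therefore changes $\Psi$ by $\cO(\delta\Delta_k^2)$, uniformly in $k$. Fix $\delta$ so small that $\Psi(\g_{k+1})-\Psi(\g_k)\ge\theta'\Delta_k^2/4$. Dividing by $\sqrt{\Psi(\g_{k+1})}+\sqrt{\Psi(\g_k)}=\cO(\Delta_k)$, we find $c>0$, independent of $k$, with
\begin{equation}\label{eq:growth}
\sqrt{\Psi(\g_{k+1})}\ge\sqrt{\Psi(\g_k)}+c\|\X_{k+1}-\X_k\| .
\end{equation}
This also holds, trivially, at an unsuccessful iteration with $\Psi(\g_k)>0$.

Suppose $(\sA,\y)\in\cL$ and $\Psi(\y)>0$. Then there are arbitrarily large $j$ with $\|\sA_j-\sA\|\le\delta/2$ and $\Psi(\g_j)>0$. By Lemma~\ref{lem:first}, we may choose $j$ so that \eqref{eq:decrease} holds from $j$ on and
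\begin{equation}\label{eq:late}
\sqrt{|\Psi(\g_k)|}/c+\Delta_k\le\delta/(2\kappa_L)\qquad\text{for all }k\ge j.
\end{equation}
We claim that $\Psi(\g_k)>0$ and $\sqrt{\Psi(\g_k)}\ge\sqrt{\Psi(\g_j)}+c\|\X_k-\X_j\|$ for all $k\ge j$. This is clear for $k=j$. If it holds at $k$, then by \eqref{eq:late} the $k$-th trust region lies within $\delta/(2\kappa_L)$ of $\X_j$. So $\|\nabla^2f-\sA\|\le\delta$ there, and \eqref{eq:growth} gives the claim at $k+1$. The claim contradicts $\g_k\to\bm0$.
\end{proof}

The second lemma says that, within $\cL$, we may choose the frame as we please.

\begin{lemma}\label{lem:move}
Under the rotated design, the following holds almost surely. For every $(\sA,\y)\in\cL$ with $\y\ne\bm0$ and every frame $\sV=[\bv^1,\dots,\bv^d]$, there are $t\ge1$ and $\z$ such that
\[
(\sA,\y')\in\cL,\qquad\text{where }\y'=(t\y+\sA\z)/\gamma_1 .
\]
Moreover, put $q(\bu)=t\y^\T\bu+\frac12\bu^\T\sA\bu$. There is a minimizer $\widetilde\z$ of $t\y^\T\bu+\frac12\bu^\T\sD_\sV(\sA)\bu$ over $\|\bu\|\le1$ such that either
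\begin{enumerate}
\item[(M)] $\z=\widetilde\z$, or
\item[(D)] $\z$ minimizes $q$ over $\{\pm\bv^1,\dots,\pm\bv^d\}$, and $q(\z)\le q(\widetilde\z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal N$ and $\mathcal V$ range over countable bases of nonempty open sets of pairs $(\sA,\y)$ and of frames. By Lemma~\ref{lem:levy}, almost surely, if $(\sA_k,\Y_k)\in\mathcal N$ infinitely often, then $(\sA_k,\Y_k,\sU_k)\in\mathcal N\times\mathcal V$ infinitely often. Fix a path on which this holds for all $\mathcal N$ and $\mathcal V$, and on which $\cE_k\to0$.

For any $(\sA,\y)\in\cL$ and any $\sV$, some subsequence then has $(\sA_k,\Y_k,\sU_k)\to(\sA,\y,\sV)$. Refine it so that the same branch of the update is always taken and $(\bS_k/\Delta_k,\Z_k)\to(\widetilde\z,\z)$.

If these iterations are unsuccessful, then $(\sA,\y/\gamma_2)\in\cL$, and we repeat the construction from that point. Since $\cL$ is bounded and $\y\ne\bm0$, after finitely many repetitions we obtain successful iterations with $\Y_k\to t\y$ for some $t\ge1$. Along them $\sA_{k+1}\to\sA$ and $\Y_{k+1}\to\y'$, because $\Delta_k\to0$. By \eqref{eq:quality}, the rescaled models converge uniformly on the unit ball, so $\widetilde\z$ minimizes their limit. Model steps give (M). Direct search steps give (D), by \eqref{eq:values} and $\hat R_k>\widetilde R_k$.
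\end{proof}

\begin{theorem}[second-order consistency]\label{thm:second}
Let Assumptions~\ref{as:f}--\ref{as:lambda} hold, and run Algorithm~\ref{alg} with the rotated design. Almost surely $\nabla f(\X_k)\to\bm0$, and either
\begin{equation}\label{eq:second}
\liminf_{k\to\infty}\lambda_{\min}\big(\nabla^2f(\X_k)\big)\ge0,
\end{equation}
or $\X_k$ is eventually constant and equal to a strict saddle. If every $E(\x)$ has a density, then for Lebesgue-almost every $\x_0$, \eqref{eq:second} holds almost surely. Under \eqref{eq:second}, every limit point of $\{\X_k\}$ is second-order stationary.
\end{theorem}
\begin{proof}
Fix a path on which $\cE_k\to0$ and Lemma~\ref{lem:move} holds. Lemma~\ref{lem:first} gives $\g_k\to\bm0$. If there are finitely many successes, then $\X_k$ is eventually equal to one stationary point, and one of the two alternatives holds.

So suppose there are infinitely many successes and \eqref{eq:second} fails. Unsuccessful iterations do not change $\sA_k$. Hence along some subsequence of successful iterations, $(\sA_k,\Y_k,\Z_k)\to(\sA,\y,\z)$ with $\lambda_{\min}(\sA)=-\beta<0$. We move within $\cL$, keeping $\sA$ fixed, until we contradict Lemma~\ref{lem:cone}.

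\emph{Step 1: we may assume $\y\ne\bm0$.} If $\y=\bm0$, then \eqref{eq:decrease} gives $\z^\T\sA\z\le-\theta'$, so $\sA\z\ne\bm0$. Along the same subsequence $(\sA_{k+1},\Y_{k+1})\to(\sA,\sA\z/\gamma_1)$, and we use this point instead.

\emph{Step 2: we may assume $\bv^\T\y\ne0$ for a unit vector $\bv$ with $\sA\bv=-\beta\bv$.} Otherwise $\be=\y/\|\y\|$ is orthogonal to that whole eigenspace, so $\alpha:=\be^\T\sA\be+\beta>0$. Take any such $\bv$, and $\varphi\in(0,\pi/4)$ with $\alpha\sin\varphi<2\|\y\|$. Apply Lemma~\ref{lem:move} with a frame whose first two columns are
\[
\bv^1=\cos\varphi\,\bv+\sin\varphi\,\be,\qquad\bv^2=-\sin\varphi\,\bv+\cos\varphi\,\be .
\]
The curvatures of $\sA$ along them are $h_1=-\beta+\alpha\sin^2\varphi$ and $h_2=-\beta+\alpha\cos^2\varphi$, and $h_1\ne h_2$.

In case (M), Lemma~\ref{lem:kkt} gives $(h_1+\nu)\z^\T\bv^1=-t\|\y\|\sin\varphi$ and $(h_2+\nu)\z^\T\bv^2=-t\|\y\|\cos\varphi$. Both right-hand sides are nonzero, so
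\[
\bv^\T\z=t\|\y\|\sin\varphi\cos\varphi\Big(\frac1{h_2+\nu}-\frac1{h_1+\nu}\Big)\ne0 .
\]
In case (D), the columns $\bv^i$ with $i\ge3$ are orthogonal to $\y$. The choice of $\varphi$ then gives
\[
q(-\bv^1)=-t\|\y\|\sin\varphi+h_1/2<-\beta/2\le q(\pm\bv^i),\qquad i\ge3 .
\]
So $\z\in\{\pm\bv^1,\pm\bv^2\}$, and again $\bv^\T\z\ne0$. In both cases $\bv^\T\y'=-\beta\bv^\T\z/\gamma_1\ne0$, and we replace $\y$ by $\y'$.

\emph{Step 3: inverse iteration.} Apply Lemma~\ref{lem:move} with a frame of eigenvectors of $\sA$. Then $\sD_\sV(\sA)=\sA$, so in both cases $\z$ minimizes $q$ over the unit ball. By Lemma~\ref{lem:kkt}, $(\sA+\nu\sI)\z=-t\y$ with $\nu\ge\beta$ and $\|\z\|=1$. Since $\bv^\T\y\ne0$, we have $\nu>\beta$, and
\[
\y'=-\frac\nu{\gamma_1}\z=\frac t{\gamma_1}\,\nu(\sA+\nu\sI)^{-1}\y .
\]
The first equality gives $\nu=\gamma_1\|\y'\|\le\gamma_1\bar Y$. The matrix $\nu(\sA+\nu\sI)^{-1}$ multiplies the component along $\bv$ by $\nu/(\nu-\beta)\ge1+\beta/(\gamma_1\bar Y)$. It does not enlarge components along eigenvectors with nonnegative eigenvalues. Therefore
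\[
\frac{\|\y'-\sP_-\y'\|}{|\bv^\T\y'|}\le\Big(1+\frac\beta{\gamma_1\bar Y}\Big)^{-1}\frac{\|\y-\sP_-\y\|}{|\bv^\T\y|}.
\]
Repeating this step makes the ratio arbitrarily small. As $|\bv^\T\y|\le\|\sP_-\y\|$, this contradicts Lemma~\ref{lem:cone}, and the two alternatives are established.

Finally, suppose the noise has a density. Appendix~\ref{app:null} shows that, for almost every $\x_0$, almost surely no iterate is a strict saddle. This excludes the second alternative.
\end{proof}

\begin{remark}
The second alternative cannot be dropped. With exact values, $\theta>\kappa_{Lg}/2$ and small $\Delta_0$, a run that starts at a saddle never moves. By Remark~\ref{rem:small}, full support of the frames cannot be replaced by the existence of a density.
\end{remark}

\begin{remark}
Rotation preserves the almost sure first-order complexity. By Lemma~\ref{lem:first}, at most $\epsilon^{-2}\sum_k\|\g_k\|^2$ iterations have $\|\g_k\|>\epsilon$. Under \eqref{eq:second}, for each $\beta>0$ only finitely many iterations have $\lambda_{\min}(\sA_k)<-\beta$. Our proof does not bound their number.
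\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
The fixed and rotated designs evaluate the same number of points, use the same sampling rule and share a first-order theory. Yet they reach different stationary points. For the objectives of Theorem~\ref{thm:trap} under Gaussian noise, the fixed design converges to a saddle with positive probability from every initial point. The rotated design does so with probability zero from almost every initial point.

We have run no experiments. The sets $\mathcal A$ and $\cU$ may be small, so the results do not say how often saddles trap the method in practice. We do not know the least dimension in which an attracting saddle exists. It also remains to bound the escape time under rotation in terms of $d$ and $\beta$, and to treat Cauchy steps and frames that span only a subspace.

\appendix
\section{Accuracy of the Adaptive Estimates}\label{app:acc}
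\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Consider one estimate, and condition on everything before it. Write $\lambda=\lambda_k$, $\Delta=\Delta_k$ and $\sigma=\sigma(\x)$. We may assume $\sigma>0$ and $\delta\le2\kappa$. Let $\bar E_j$ be the mean of the first $j$ errors divided by $\sigma$, and let $\bar W_j$ be the mean of their squares divided by $\sigma^2$.

Sample means are reverse martingales. By Doob's inequality, a Chernoff bound at one sample size therefore holds simultaneously for all larger sizes. Bernstein's bound thus gives
\begin{equation}\label{eq:bern}
\Pb\Big\{\sup_{j\ge m}|\bar E_j|>t\Big\}\le2\exp\Big(-\frac{mt^2}{2(1+b)}\Big),\qquad0<t\le1 .
\end{equation}
For $W=E^2/\sigma^2$ and $s\ge0$, we have $\Ex e^{-sW}\le\exp(-s+s^2\Ex W^2/2)$ and $\Ex W^2\le12b^2$. In the same way, this gives $\Pb\{\inf_{j\ge\lambda}\bar W_j<1/2\}\le e^{-\lambda/(96b^2)}$.

Now $\hat\sigma^2(\x,j)\ge\sigma^2(\bar W_j-\bar E_j^2)$. So, outside an event of probability at most $3e^{-c\lambda}$, we have $\hat\sigma^2(\x,j)\ge\sigma^2/4$ for all $j\ge\lambda$. Rule \eqref{eq:rule} then forces $N\ge m:=\lambda\max\{1,\sigma^2/(4\kappa^2\Delta^4)\}$.

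Put $t=\frac\delta{2\kappa}\sqrt{\lambda/m}$. Then $t\le1$, $\sigma t\le\delta\Delta^2$ and $mt^2=\delta^2\lambda/(4\kappa^2)$. By \eqref{eq:bern}, after decreasing $c$, the error of the estimate exceeds $\delta\Delta^2$ with probability at most $5e^{-c\lambda}$. A union bound over the $2d+2$ estimates gives the first claim. The second follows from Assumption~\ref{as:lambda} and the Borel--Cantelli lemma.
\end{proof}

\section{Iterates Do Not Land Exactly on a Saddle}\label{app:null}
\begin{lemma}
Under the rotated design, suppose every $E(\x)$ has a density. Then for almost every $\x_0$, almost surely no $\X_k$ is a strict saddle.
\end{lemma}
\begin{proof}
At a strict saddle, some partial derivative of $f$ vanishes and has a nonzero gradient. The strict saddles therefore lie in countably many $C^1$ hypersurfaces and form a Lebesgue null set. Let $\X_0$ be an independent standard Gaussian vector. By Fubini's theorem, it suffices to show that every $\X_k$ has an absolutely continuous law.

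Assume this for $\X_k$, and let $\cZ$ be a Borel null set. The radius takes values in a fixed countable set $\mathcal D$. An unsuccessful iteration ends in $\cZ$ with probability zero. So does a direct search step, because $\sU_k$ is independent of $\X_k$, and hence $\Pb\{\X_k\pm\Delta\bu_k^i\in\cZ\}=0$ for each $i$ and each $\Delta\in\mathcal D$.

It remains to treat model steps. By Fubini's theorem, for almost every $\x$, the set $\cZ-\x$ meets every sphere $\{\|\s\|=\Delta\}$ with $\Delta\in\mathcal D$ in a set of surface measure zero. Almost surely $\X_k$ is such a point. Condition on $\cF_k$ and $\sU_k$. The $2d+1$ estimates that define the model are then independent. Each is absolutely continuous, since it equals one of countably many sample means that have densities. So $\G_k$ and the $d$ coefficients of $\sH_k$ have a joint density.

Fix $\sH_k=\sH$. If $\X_k+\bS_k\in\cZ$, then by Lemma~\ref{lem:kkt} the vector $\G_k$ lies in
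\[
\{-\sH\s:\ \s\in\cZ-\X_k\}\ \cup\ \{-(\sH+\nu\sI)\s:\ \s\in\cZ-\X_k,\ \|\s\|=\Delta_k,\ \nu\in\R\}.
\]
Each of these two sets is a smooth image of a null subset of a $d$-dimensional manifold, and so is null in $\R^d$. Hence $\Pb\{\X_{k+1}\in\cZ\}=0$.
\end{proof}
\end{document}
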